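\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{algorithm,algpseudocode,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\algorithmicrequire}{\textbf{Input}}
\renewcommand{\algorithmicensure}{\textbf{Output}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title[Trading Inversions for Multiplications]{Trading Inversions for Multiplications in Quaternion Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

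\begin{abstract}
We study programs that invert a generic $n\times n$ quaternion matrix, in exact arithmetic, by multiplying and inverting real matrices. A program may depend on $n$ and contain arbitrary constant matrices. Linear combinations and transpositions are free, while every matrix product is counted, including a product with a constant matrix. Four real inversions of order $n$ and a bounded number of multiplications are known to suffice. We prove that if only one, two or three real inversions of order at most $n$ are allowed, then the least number of multiplications is $\Theta(\log n)$. The same holds with one complex inversion. More generally, in a program with $\ell$ multiplications and inversions, the orders of the inverted matrices add up to at least $4n-2^{17\ell+49}$. For large $\ell$, a saving exponential in $\ell$ can be achieved until this sum has dropped to $n$.
\end{abstract}

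\maketitle

\section{Introduction}
Matrices over Hamilton's quaternions have a well developed linear algebra \cite{Zhang97}, and they are a convenient way to compute with data that come in groups of three or four, such as rotations and color pixels \cite{JNS19,WLZZ18}. Since numerical libraries are tuned for real and complex matrices, an operation on quaternion matrices is usually carried out through calls to real or complex routines. It is therefore natural to ask how many calls are needed.

This paper addresses that question for inversion. Chen, Uhlmann and Ye \cite{CUY23} invert a generic matrix in $M_n(\HH)$ with two inversions in $M_n(\CC)$, or four in $M_n(\R)$, and a bounded number of multiplications. Their optimality theorem \cite[Theorem~4.4]{CUY23} states that one complex inversion is not enough, however many multiplications are used. It has to be read as a statement about a single formula with scalar coefficients that is valid for every $n$. It does not determine the number of real inversions. Nor does it cover an algorithm that knows $n$, and that may cut a matrix into blocks, transpose it, or multiply it by a fixed preconditioner.

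We allow all of these operations. Linear combinations and transpositions are free, and every matrix product is counted, even if one factor is constant. Let $\mu_h(n)$ be the least number of real matrix multiplications with which a generic matrix in $M_n(\HH)$ can be inverted, using at most $h$ real inversions of order at most $n$. It is known that $\mu_4(n)$ is bounded. We prove in Theorem~\ref{thm:threshold} that
\begin{equation}\label{eq:intro1}
\mu_h(n)=\Theta(\log n)\qquad\text{for } h=1,2,3.
\end{equation}
Thus four real inversions are necessary for all large $n$ if $o(\log n)$ multiplications are used, whereas a single real inversion is enough with $O(\log n)$ multiplications. The price of working with one complex inversion is also $\Theta(\log n)$.

The lower bound comes from our main result, Theorem~\ref{thm:main}, which allows matrices of any size. If a program with $\ell$ multiplications and inversions inverts a generic matrix in $M_n(\HH)$, and its real inversions have orders $s_1,\dots,s_h$, then
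\begin{equation}\label{eq:intro2}
s_1+\dots+s_h\ \ge\ 4n-2^{17\ell+49}.
\end{equation}
An exponential term is unavoidable: for $1\le m\le n$ we attain the sum $4n-3m$ with $\ell=O(1+\log m)$. Bounds of the form \eqref{eq:intro2} persist if only the real part of the inverse is requested, or if the program receives a bounded number of arbitrary smooth scalar functions of its input for free. All results concern exact arithmetic. The constants are large, so the lower bounds are of asymptotic interest.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} fixes the notation and the model. In Section~\ref{sec:invert} we derive the algorithm with one real inversion and then prove the lower bound. Section~\ref{sec:compare} combines the two and compares them with the known methods.

\section{Background}\label{sec:background}
For generic real matrices $A$ and $B$, the formula of Frobenius
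\begin{equation}\label{eq:frob}
(A+iB)^{-1}=(I-iA^{-1}B)(A+BA^{-1}B)^{-1}
\end{equation}
uses two real inversions and three real multiplications. Dai, Lim and Ye \cite{DLY22} studied its optimality and its numerical behavior. The quaternion version \cite{CUY23} reads
\begin{equation}\label{eq:qfrob}
(P+jQ)^{-1}=\bigl(I-j\overline{P}^{-1}Q\bigr)\bigl(P+\overline{Q}\,\overline{P}^{-1}Q\bigr)^{-1}
\end{equation}
for generic $P,Q\in M_n(\CC)$, and uses two complex inversions and three complex multiplications. With \eqref{eq:frob} and Gauss multiplication, this gives four real inversions and at most $15$ real multiplications.\footnote{The count reported in \cite{CUY23} is $13$. Only its independence of $n$ matters here.}

The optimality proof in \cite{CUY23} uses the assertion that $(A+BA^{-1}B)^{-1}$ requires two inversions over any field, and applies it over $\CC$. Over $\CC$ the assertion fails. Indeed, for $G=[(A+iB)(A-iB)]^{-1}$ we have
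\[
(A+BA^{-1}B)^{-1}=(A-iB)^{-1}A(A+iB)^{-1}=G(A+iB)A(A-iB)G.
\]
We do not use the assertion. The optimality theorem itself is true for formulae valid for every $n$, and it is contained in Corollary~\ref{cor:formula}.

The closest earlier lower bound for such formulae is due to Reutenauer \cite{Reu96}: each entry of the inverse of an $m\times m$ matrix of noncommuting indeterminates needs $m$ nested inversions. This is a theorem about the free skew field. A program for one value of $n$ need not give an identity in that field, because it can exploit both the commutativity of the entries and the relations among its constant matrices. Algorithm~\ref{alg:one} below shows that this really changes the answer.

Our proof controls the difference between the commutative and the noncommutative rank of certain matrix pencils. Fortin and Reutenauer \cite{FR04} characterized the latter by shrunk subspaces. In general the ratio of the two ranks can be close to $2$ \cite{DM16}, and Iwamasa \cite{Iwa26} showed that a small blow-up closes the gap when the coefficients have low rank. We cannot blow up, since $n$ is fixed. Instead we prove an additive bound on the gap that is independent of the size of the pencil (Lemma~\ref{lem:shrunk}). Its proof combines the Wong sequences of Ivanyos, Karpinski, Qiao and Santha \cite{IKQS15} with a way of isolating one term of a multilinear identity that is familiar from the theory of generalized polynomial identities \cite{Ami65}. We also use the standard linearization of rational expressions \cite{Cohn95,HW15} and the standard uniqueness of the smallest maximally shrunk subspace. Everything we need is proved below.

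The ingredients of our upper bound are classical. Keller-Gehrig \cite{KG85} computes a Krylov matrix by repeated squaring, and Krylov matrices are used in \cite{EGGSV07} to reduce inversion to block Hankel inversion. The fact that the resulting Hankel matrix is real for a Hermitian quaternion matrix is the counterpart of the real coefficients in the quaternion Lanczos process \cite{JNS19}.

\section{Quaternion Matrices and Matrix Programs}\label{sec:model}
We treat $\F=\R,\CC,\HH$ together. Let $d=\dim_\R\F$, and let $u_1,\dots,u_d$ be the first $d$ of the units $1,i,j,k$. A matrix $X\in\F^{n\times r}$ is uniquely written as $\sum_a u_aX_a$ with real \emph{components} $X_a$. We put $\re X=X_1$ and write $X^*$ for the conjugate transpose.

Let $\widetilde X\in\R^{dn\times r}$ be the stack of the components of $X$. Stacking identifies $\F^n$ with $\R^{dn}$. We denote by $\varphi(X)\in\R^{dn\times dr}$ the matrix of the map $x\mapsto Xx$, and by $\Psi_a$ the matrix of the map $x\mapsto xu_a$ on $\F^n$. Then
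\begin{equation}\label{eq:phi}
\varphi(XY)=\varphi(X)\varphi(Y),\qquad \varphi(X^*)=\varphi(X)^\tp,\qquad
\varphi(X)=\begin{bmatrix}\Psi_1\widetilde X&\cdots&\Psi_d\widetilde X\end{bmatrix}.
\end{equation}
Each component of $X$ is a block of $\varphi(X)$, and $\rank\varphi(X)\le d\sum_a\rank X_a$.

A \emph{program} on $M_n(\F)$ of \emph{length} $\ell$ receives the components $Z_1,\dots,Z_d$ of $Z\in M_n(\F)$ and forms real matrices $T_1,\dots,T_\ell$ of prescribed, possibly rectangular, sizes. An \emph{operand} at step $t$ is a constant real matrix plus a fixed real linear combination of matrices of the same size taken from
\[
Z_1,\dots,Z_d,\ T_1,\dots,T_{t-1}\quad\text{and their transposes.}
\]
Each $T_t$ is either the product of two operands or the inverse of a square operand. The outputs are operands formed after the last step. Sizes, constants and coefficients are arbitrary and may depend on $n$. The \emph{total order} of a program is the sum of the orders of the matrices that it inverts.

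A program is \emph{defined} at $Z$ if all its inversions can be carried out on the input $Z$. These inputs form a Zariski open set, on which the outputs are regular rational functions. The program \emph{inverts a generic matrix} if it is defined and outputs the components of $Z^{-1}$ on some nonempty open set. Here and below, an open set is Euclidean open unless stated otherwise.

Extracting a submatrix, or placing a block in a larger matrix, takes two multiplications by constants. An algorithm with a finite tree of sign tests on computed entries follows one branch on some nonempty open set, so our lower bounds apply to it as well. General entrywise operations, such as the Hadamard product, are not steps of the model.

A \emph{complex program} is defined in the same way with complex matrices and coefficients, and with conjugation free. It can be simulated by a real program that stores real and imaginary parts. A complex product takes four real products. To invert $P+iQ$, where $P$ and $Q$ are real of order $s$, we assemble $\left[\begin{smallmatrix}P&-Q\\Q&P\end{smallmatrix}\right]$ with eight products, invert it, and extract two blocks with four products. The simulation therefore doubles the total order and multiplies the length by at most $13$.

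\section{Inverting Quaternion Matrices}\label{sec:invert}
We start from an inversion formula in which only one real matrix is inverted. Let $e_1,\dots,e_n$ be the standard basis vectors.

\begin{lemma}\label{lem:formula}
For $Z\in M_n(\F)$, put
\[
M=Z^*Z,\qquad K=\begin{bmatrix}e_1&Me_1&\cdots&M^{n-1}e_1\end{bmatrix},\qquad H=K^*MK.
\]
Then $H$ is real, and $\det H$ is a nonzero polynomial in the entries of the components of $Z$. Whenever $\det H\neq0$, we have $Z^{-1}=KH^{-1}(ZK)^*$.
\end{lemma}
\begin{proof}
The $(a,b)$ entry of $H$ is $e_1^*M^{a+b-1}e_1$. This is a diagonal entry of a Hermitian matrix, so it is real. If $H=(ZK)^*(ZK)$ is invertible, then so are $Z$ and $K$, and $KH^{-1}(ZK)^*=K(ZK)^{-1}=Z^{-1}$. Finally, let $Z$ be the positive square root of a real positive definite tridiagonal matrix with nonzero subdiagonal entries. Then $K$ is upper triangular with nonzero diagonal entries, and hence $\det H\ne0$.
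\end{proof}

\subsection{An algorithm with one real inversion and its complexity}
Let $J=\sum_{b<n}e_be_{b+1}^\tp$. Algorithm~\ref{alg:one} evaluates the formula of Lemma~\ref{lem:formula}.

\begin{algorithm}[!htbp]
\caption{inversion through one real Hankel matrix}\label{alg:one}
\begin{algorithmic}[1]
\Require generic $Z\in M_n(\F)$
\Ensure $Z^{-1}$
\State set $P=Z^*Z$ and $K=e_1e_1^\tp$.
\For{$t=0,\dots,\lceil\log_2n\rceil-1$}
\State replace $K$ by $K+PKJ^{2^t}$, and then $P$ by $P^2$.
\EndFor
\State compute $Y=ZK$ and $H=\re(Y^*Y)$.
\State\Return $KH^{-1}Y^*$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $\F=\CC$ or $\HH$.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:one} inverts a generic matrix in $M_n(\F)$ with one inversion and at most $36\lceil\log_2n\rceil+56$ multiplications, all in $M_n(\R)$.
\item There is an absolute constant $c_0$ such that, for $1\le m\le n$, a generic matrix in $M_n(\F)$ is inverted by a program of total order $dn-(d-1)m$ and length at most $36\lceil\log_2m\rceil+c_0$.
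\end{enumerate}
\end{proposition}
\begin{proof}
(a) After $t$ rounds, $P=M^{2^t}$ and $K=\sum_{b\le\min(2^t,n)}M^{b-1}e_1e_b^\tp$. Correctness follows from Lemma~\ref{lem:formula}. A product over $\F$ takes at most $16$ real products, and at most $4$ if one factor is real or only the real part is wanted. The powers of $J$ are constants. Each round therefore takes at most $36$ products, and the other lines take at most $16+16+4+4+16=56$.

(b) Assume $m<n$. Run $\lceil\log_2m\rceil$ rounds with $\sum_{b<m}e_be_{b+1}^\tp$ in place of $J$, and add a constant matrix to obtain
\[
K=\begin{bmatrix}e_1&Me_1&\cdots&M^{m-1}e_1&e_{m+1}&\cdots&e_n\end{bmatrix}.
\]
The leading $m\times m$ block of $H=K^*MK$ is real. We invert this block, and then invert its Schur complement by \eqref{eq:frob} and \eqref{eq:qfrob}, using $d$ real inversions of order $n-m$. A bounded number of further products gives $H^{-1}$ and $Z^{-1}=KH^{-1}(ZK)^*$. For the matrix $Z$ at the end of the proof of Lemma~\ref{lem:formula}, all inverted matrices are real and positive definite. So the program is defined on a nonempty open set. Its total order is $m+d(n-m)$.
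\end{proof}

\subsection{Kernels of matrix pencils}
The idea of the lower bound is to start at $Z=0$ and make the inversions of a program defined one after another. We will show that an inversion of order $s$ can be accommodated, up to an error of small rank, by raising $\rank\varphi(Z)$ by at most $s+d-1$. A program of small total order is then almost defined at a very singular matrix, where it cannot return anything close to an inverse. This subsection supplies the linear algebra.

Let $\Lambda$ be a real matrix that depends affinely on a parameter $S$. For a subspace $\mathcal W$ of its domain, put
\[
\Lambda[\mathcal W]=\sum_S\Lambda(S)\mathcal W,\qquad
\delta_\Lambda(\mathcal W)=\dim\mathcal W-\dim\Lambda[\mathcal W].
\]
We write $\delta(\Lambda)=\max_{\mathcal W}\delta_\Lambda(\mathcal W)$ and $\kappa(\Lambda)=\min_S\dim\ker\Lambda(S)$. All dimensions are over $\R$. Clearly $\delta(\Lambda)\le\kappa(\Lambda)$. The next lemma is an approximate converse.

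\begin{lemma}\label{lem:shrunk}
Let $\Lambda(S)=\Lambda_0+\sum_{a=1}^LA_aSB_a$, where $L\geq 1$, the matrices $\Lambda_0,A_a,B_a$ are real, and $S$ ranges over the real symmetric $N\times N$ matrices. Then
\[
\kappa(\Lambda)\le\delta(\Lambda)+48L^6.
\]
\end{lemma}
\begin{proof}
Write $\Lambda_1(X)=\sum_aA_aXB_a$ for every $X\in M_N(\R)$. Translating $S$ changes neither $\kappa$ nor $\delta$, so we may assume that $\mathcal K=\ker\Lambda_0$ has dimension $\kappa(\Lambda)$. Let $\mathcal C$ be the space of row vectors $\gamma$ with $\gamma\Lambda_0=0$.

\emph{Step 1: identities at a point of maximal rank.}
Choose bases of the domain and the codomain in which $\Lambda_0=\diag(I,0)$. Let $G$ be the map $\diag(I,0)$ in the opposite direction, so that $\Lambda_0G$ is the identity on the image of $\Lambda_0$. Let $\Delta_{11},\Delta_{12},\Delta_{21},\Delta_{22}$ be the blocks of $\Lambda_1(S)$. Since $\rank\Lambda(tS)\le\rank\Lambda_0$, the Schur complement
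\[
t\Delta_{22}-t^2\Delta_{21}(I+t\Delta_{11})^{-1}\Delta_{12}
\]
vanishes for small $t$. Comparing coefficients, we obtain for all symmetric $S$
\begin{equation}\label{eq:wong}
\gamma\,\Lambda_1(S)\bigl(G\Lambda_1(S)\bigr)^{m-1}v=0\qquad(m\ge1,\ \gamma\in\mathcal C,\ v\in\mathcal K).
\end{equation}
For $x,y\in\R^N$, define a row vector, an $L\times L$ matrix and a column vector by
\[
\alpha(\gamma,x)=(\gamma A_ax)_a,\qquad \Phi(y,x)=(y^\tp B_aGA_bx)_{a,b},\qquad \beta(y,v)=(y^\tp B_av)_a.
\]
Direct expansion gives
\begin{equation}\label{eq:chain}
\gamma\,\Lambda_1(x_1y_1^\tp)\,G\cdots G\,\Lambda_1(x_my_m^\tp)\,v
=\alpha(\gamma,x_1)\Phi(y_1,x_2)\cdots\Phi(y_{m-1},x_m)\beta(y_m,v).
\end{equation}

\emph{Step 2: removing forms of low rank.}
For a subspace $\mathcal N\subseteq\R^N$, the entries of $\alpha$, $\Phi$ and $\beta$ span three spaces of bilinear forms, on $\mathcal C\times\mathcal N$, $\mathcal N\times\mathcal N$ and $\mathcal N\times\mathcal K$ respectively. Their dimensions add up to at most $L^2+2L\le3L^2$.

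Start with $\mathcal N=\R^N$. Suppose that one of these spaces contains a nonzero form of rank at most $8L^3$. Replace $\mathcal N$ by the kernel of this form with respect to an argument that ranges over $\mathcal N$. Then $\dim\mathcal N$ drops by at most $8L^3$. The form becomes zero, so the sum of the three dimensions drops too. After at most $3L^2$ replacements we reach a subspace $\mathcal N$ of codimension $p\le24L^5$ for which every nonzero form in the three spaces has rank greater than $8L^3$.

\emph{Step 3: vanishing of the products.}
We claim that \eqref{eq:chain} is zero whenever $1\le m\le L$, $\gamma\in\mathcal C$, $v\in\mathcal K$ and all $x_\nu,y_\nu$ lie in $\mathcal N$. Suppose that it is not, and group the arguments into the pairs
\[
(\gamma,x_1),\ (y_1,x_2),\ \dots,\ (y_{m-1},x_m),\ (y_m,v).
\]
Going from left to right, we choose each pair anew so that the product stays nonzero and the following condition holds: each of $\alpha,\Phi,\beta$ vanishes whenever one of its arguments comes from this pair and the other from an earlier pair.

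To see that this is possible, fix all other pairs. The product is then a nonzero bilinear form in the current pair. It lies in one of our three spaces, so its rank exceeds $8L^3$. There are at most $2L$ earlier vectors, and each imposes at most $2L^2$ linear conditions on each member of the current pair. Restricting both arguments to subspaces of codimension at most $4L^3$ lowers the rank by at most $8L^3$, so the form remains nonzero.

Now substitute $S=\sum_{\nu=1}^m t_\nu(x_\nu y_\nu^\tp+y_\nu x_\nu^\tp)$ in \eqref{eq:wong}, and consider the coefficient of $t_1\cdots t_m$. It is the sum of the products obtained from \eqref{eq:chain} by permuting the indices $1,\dots,m$ and exchanging $x_\nu$ with $y_\nu$ for some $\nu$. In a nonzero term, every factor takes both arguments from one pair. The first factor is therefore $\alpha(\gamma,x_1)$, and the next factor begins with $y_1$. As the index $1$ has been used, the second argument of that factor must be $x_2$, or $v$ if $m=1$. Continuing in this way, we find that the only nonzero term is \eqref{eq:chain} itself. This contradicts \eqref{eq:wong} and proves the claim.

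\emph{Step 4: a shrunk subspace.}
Let $\mathcal E_0=0$. Let $\mathcal E_{m+1}\subseteq\R^L$ be spanned by all $\beta(y,v)$ and all $\Phi(y,x)\mathcal E_m$, where $x,y\in\mathcal N$ and $v\in\mathcal K$. This chain is increasing, and it is constant as soon as two consecutive terms agree. Hence $\mathcal E=\mathcal E_L$ contains all these $\beta(y,v)$ and is invariant under all these $\Phi(y,x)$. By Step 3, $\alpha(\gamma,x)\mathcal E=0$ for $\gamma\in\mathcal C$ and $x\in\mathcal N$. It follows that
\[
\mathcal Y=\operatorname{span}\Bigl\{\sum_a\xi_aA_ax:\ \xi\in\mathcal E,\ x\in\mathcal N\Bigr\}
\]
is annihilated by $\mathcal C$, and so lies in the image of $\Lambda_0$. Its preimage $\mathcal W_0=\mathcal K+G\mathcal Y$ has dimension $\kappa(\Lambda)+\dim\mathcal Y$.

For $z\in\mathcal W_0$ and $y\in\mathcal N$, the vector $(y^\tp B_az)_a$ lies in $\mathcal E$. Indeed, it equals $\beta(y,z)$ if $z\in\mathcal K$, and it equals $\Phi(y,x)\xi$ if $z=G\sum_b\xi_bA_bx$. Thus $\Lambda_1(xy^\tp)\mathcal W_0\subseteq\mathcal Y$ for all $x,y\in\mathcal N$. If $\Pi$ is the orthogonal projection onto $\mathcal N$, we conclude that $\Lambda_1(\Pi S\Pi)\mathcal W_0\subseteq\mathcal Y$ for all $S$.

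Finally, let $\mathcal W=\{z\in\mathcal W_0: B_az\in\mathcal N\text{ for all }a\}$, which has codimension at most $Lp$ in $\mathcal W_0$. For $z\in\mathcal W$ we have $SB_az-\Pi S\Pi B_az\in\mathcal N^\perp$. Hence $\Lambda[\mathcal W]\subseteq\mathcal Y+\sum_aA_a\mathcal N^\perp$, and
\[
\delta_\Lambda(\mathcal W)\ge\kappa(\Lambda)-2Lp\ge\kappa(\Lambda)-48L^6.\qedhere
\]
\end{proof}

By a \emph{pencil on $M_n(\F)$ with $L$ terms} we mean a real matrix of the form
\[
\Lambda(Y)=\Lambda_0+\sum_{a=1}^LA_a\varphi(Y^{(a)})B_a,\qquad Y\in M_n(\F),
\]
where $Y^{(a)}$ stands for $Y$ for some indices $a$ and for $Y^*$ for the others. Zero terms are permitted. The following lemma is the source of the factor $d$ in our lower bound.

\begin{lemma}\label{lem:lowrank}
Let $\Lambda$ be a square pencil on $M_n(\F)$ with $L\geq1$ terms that is invertible at some point. Suppose that $\dim\ker\Lambda_0\le s$ with $s\ge1$, and let $r=\lceil s/d\rceil$. Then
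\[
\dim\ker\Lambda(UV^*)\le48(8L)^6
\]
for all $(U,V)$ in a dense subset of $\F^{n\times r}\times\F^{n\times r}$.
\end{lemma}
\begin{proof}
Put $(P_a,Q_a)=(\varphi(U),\varphi(V))$ if $Y^{(a)}=Y$, and $(P_a,Q_a)=(\varphi(V),\varphi(U))$ otherwise. By \eqref{eq:phi}, $\Lambda(UV^*)=\Lambda_0+\sum_aA_aP_aQ_a^\tp B_a$. Its kernel has the same dimension as that of
\[
\Gamma(U,V)=\begin{bmatrix}
\Lambda_0&A_1P_1&\cdots&A_LP_L\\
Q_1^\tp B_1&-I&&\\
\vdots&&\ddots&\\
Q_L^\tp B_L&&&-I
\end{bmatrix}.
\]
The matrix $\Gamma$ acts on $\mathcal X\oplus(\F^r)^L$, where $\mathcal X$ is the space on which $\Lambda$ acts. Regard $\widetilde U$ and $\widetilde V$ as disjoint blocks above the diagonal of a symmetric matrix $S$ of order $2dn+r$. By the last formula in \eqref{eq:phi}, $\Gamma$ then has the form in Lemma~\ref{lem:shrunk}, with $2dL\le8L$ terms. The minimum kernel dimension is attained on a nonempty Zariski open set. It therefore suffices to prove that $\delta(\Gamma)\le0$.

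Since $\Gamma[\mathcal W+\mathcal W']=\Gamma[\mathcal W]+\Gamma[\mathcal W']$ and $\Gamma[\mathcal W\cap\mathcal W']\subseteq\Gamma[\mathcal W]\cap\Gamma[\mathcal W']$, we have
\[
\delta_\Gamma(\mathcal W+\mathcal W')+\delta_\Gamma(\mathcal W\cap\mathcal W')\ge\delta_\Gamma(\mathcal W)+\delta_\Gamma(\mathcal W').
\]
So the maximizers of $\delta_\Gamma$ are closed under intersection. Let $\mathcal W$ be the smallest one, and put $\mathcal Y=\Gamma[\mathcal W]$. For a unitary $g\in M_r(\F)$, let $\tau_g=\diag(I,\varphi(g),\dots,\varphi(g))$. Then
\[
\tau_g\Gamma(U,V)\tau_g^{-1}=\Gamma(Ug^*,Vg^*).
\]
Thus $\tau_g$ permutes the maximizers, and it preserves both $\mathcal W$ and $\mathcal Y$. Taking $g=-I$, we obtain
\[
\mathcal W=\mathcal W_1\oplus\mathcal W_2,\qquad \mathcal Y=\mathcal Y_1\oplus\mathcal Y_2,\qquad
\mathcal W_1,\mathcal Y_1\subseteq\mathcal X,\qquad \mathcal W_2,\mathcal Y_2\subseteq(\F^r)^L.
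\]
The monomial matrices with nonzero entries $\pm u_a$ are unitary and span $M_r(\F)$ over $\R$. Hence $\mathcal W_2$ and $\mathcal Y_2$ are $M_r(\F)$-modules. Every such module is a direct sum of copies of $\F^r$, so both dimensions are multiples of $dr$. Moreover, $\Gamma(0,0)\mathcal W\subseteq\mathcal Y$ gives $\Lambda_0\mathcal W_1\subseteq\mathcal Y_1$ and $\mathcal W_2\subseteq\mathcal Y_2$.

If $\mathcal W_2\ne\mathcal Y_2$, it follows that
\[
\delta(\Gamma)=(\dim\mathcal W_1-\dim\mathcal Y_1)-(\dim\mathcal Y_2-\dim\mathcal W_2)\le s-dr\le0.
\]
Suppose that $\mathcal W_2=\mathcal Y_2$, and let $z\in\mathcal W_1$. Applying $\Gamma(U,V)$ to $(z,0)$ shows that $z'=(Q_a^\tp B_az)_a$ lies in $\mathcal Y_2=\mathcal W_2$. Applying it to $(z,z')$ then shows that $\Lambda(UV^*)z\in\mathcal Y_1$. The matrices $UV^*$ include $0$ and span $M_n(\F)$, so $\Lambda(Y)\mathcal W_1\subseteq\mathcal Y_1$ for every $Y$. Since some $\Lambda(Y)$ is invertible, $\dim\mathcal W_1\le\dim\mathcal Y_1$. Again $\delta(\Gamma)\le0$.
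\end{proof}

\subsection{The total order of the inversions}
One more lemma is needed to pass from pencils to programs.

\begin{lemma}\label{lem:program}
Let $F$ be an operand of a program of length $\ell$ on $M_n(\F)$, and put $w=8\cdot5^\ell$.
\begin{enumerate}[(a)]
\item If $F$ is square, there is a square pencil $\Lambda$ with $w$ terms such that $\dim\ker\Lambda(Z)=\dim\ker F(Z)$ whenever the inversions preceding $F$ are defined at $Z$.
\item Change each component of the input, and the constant in each inverted operand, by a matrix of rank at most $\rho$. If both runs are defined, then $F$ changes by a matrix of rank at most $w\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give weight $0$ to constants and weight $1$ to the components of the input. Transposition and scaling preserve the weight, sums and products add the weights, and inversion adds $1$. Let $\omega_t$ be the total weight of $Z_1,\dots,Z_d,T_1,\dots,T_t$. An operand formed from these matrices has weight at most $2\omega_t$. Hence $\omega_{t+1}\le5\omega_t$, and since $\omega_0\le4$, every operand has weight at most $w$.

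(a) We show by induction that a matrix of weight $\omega$ can be written as $P\,\Theta(Z)^{-1}Q$. Here $P$ and $Q$ are constant, and $\Theta$ is a square pencil with at most $\omega$ terms that is invertible wherever the matrix is defined. A constant or an input component $X$ is the upper right block of $\left[\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\right]^{-1}$. Scaling affects only $P$. Transposition replaces $(P,\Theta,Q)$ by $(Q^\tp,\Theta^\tp,P^\tp)$, and $\Theta^\tp$ is a pencil by \eqref{eq:phi}. For sums, products and inverses we use, respectively,
\begin{gather*}
\begin{bmatrix}P_1&P_2\end{bmatrix}\begin{bmatrix}\Theta_1&0\\0&\Theta_2\end{bmatrix}^{-1}\begin{bmatrix}Q_1\\Q_2\end{bmatrix},\qquad
\begin{bmatrix}P_1&0\end{bmatrix}\begin{bmatrix}\Theta_1&-Q_1P_2\\0&\Theta_2\end{bmatrix}^{-1}\begin{bmatrix}0\\Q_2\end{bmatrix},\\
\begin{bmatrix}0&I\end{bmatrix}\begin{bmatrix}\Theta&Q\\-P&0\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}.
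\end{gather*}
If $F=P\Theta^{-1}Q$, then $F$ is the Schur complement of $\Theta$ in $\Lambda=\left[\begin{smallmatrix}\Theta&Q\\-P&0\end{smallmatrix}\right]$. This proves (a).

(b) A matrix of weight $\omega$ changes by a matrix of rank at most $\omega\rho$. This follows by induction from the subadditivity of rank and the identities
\[
X'Y'-XY=(X'-X)Y'+X(Y'-Y),\qquad (X'+R)^{-1}-X^{-1}=(X'+R)^{-1}(X-X'-R)X^{-1}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\F\in\{\R,\CC,\HH\}$ and $d=\dim_\R\F$. Consider a program on $M_n(\F)$ of length $\ell$ and total order $\sigma$ that outputs the components of a matrix $W(Z)\in M_n(\F)$. Suppose that it is defined on a nonempty open set $\Omega$, and that $\rank\varphi(ZW(Z)-I)\le\eta$ for all $Z\in\Omega$. Then
\[
\sigma\ \ge\ dn-\eta-2^{17\ell+49}.
\]
In particular, a program that inverts a generic matrix in $M_n(\HH)$ has $\sigma\ge4n-2^{17\ell+49}$.
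\end{theorem}

We stress that $n$ is fixed here. No assumption is made on the constants, the sizes of the intermediate matrices, or the number of additions and transpositions.

\begin{proof}
Let $s_1,\dots,s_h$ be the orders of the inversions, listed as they occur. Fix $Z^\circ\in\Omega$, and put $w=8\cdot5^\ell$ and $\rho=48(8w)^6$. For $t=0,\dots,h$ we construct a program $\mathfrak P_t$ and a matrix $Z^{(t)}$ with the following properties.
\begin{enumerate}[(i)]
\item $\mathfrak P_t$ arises from the given program by adding a constant matrix of rank at most $\rho$ to each of the first $t$ inverted operands.
\item $\mathfrak P_t$ is defined at $Z^\circ$.
\item The first $t$ inversions of $\mathfrak P_t$ are defined at $Z^{(t)}$.
\item $\rank\varphi(Z^{(t)})\le s_1+\dots+s_t+(d-1)t$.
\end{enumerate}
For $t=0$ we take the given program and $Z^{(0)}=0$.

Suppose that $t<h$ and that $\mathfrak P_t$ and $Z^{(t)}$ have been found. Let $F$ be the operand of inversion number $t+1$ in $\mathfrak P_t$, and let $\Lambda$ be the pencil given by Lemma~\ref{lem:program}(a). By (ii), $\Lambda(Z^\circ)$ is invertible. By (iii),
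\[
\dim\ker\Lambda(Z^{(t)})=\dim\ker F(Z^{(t)})\le s_{t+1}.
\]
Apply Lemma~\ref{lem:lowrank} to the pencil $Y\mapsto\Lambda(Z^{(t)}+Y)$. It gives arbitrarily small matrices $U,V$ with $\lceil s_{t+1}/d\rceil$ columns such that $Z^{(t+1)}=Z^{(t)}+UV^*$ satisfies $\dim\ker\Lambda(Z^{(t+1)})\le\rho$. Property (iv) holds because $\rank\varphi(UV^*)\le s_{t+1}+d-1$. We take $U$ and $V$ so small that the first $t$ inversions are still defined at $Z^{(t+1)}$. Then $\dim\ker F(Z^{(t+1)})\le\rho$.

Let $R$ map the kernel of $F(Z^{(t+1)})$ isomorphically onto a complement of its image, and let $R$ vanish on a complement of this kernel. Then $\rank R\le\rho$, and $F(Z^{(t+1)})+\varepsilon R$ is invertible for every $\varepsilon\ne0$. Define $\mathfrak P_{t+1}$ by inverting $F+\varepsilon R$ in place of $F$. Properties (i) and (iii) hold, and (ii) holds by continuity if $\varepsilon\neq0$ is small enough. This completes the construction.

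Let $W'$ be the output of $\mathfrak P_h$. Both $\mathfrak P_0$ and $\mathfrak P_h$ are defined near $Z^\circ$. There, by Lemma~\ref{lem:program}(b), each component of $W'-W$ has rank at most $w\rho$, and hence
\begin{equation}\label{eq:residual}
\rank\varphi(ZW'(Z)-I)\le\eta+d^2w\rho.
\end{equation}
This inequality says that certain minors vanish. They are rational functions of $Z$ that vanish on an open set, so \eqref{eq:residual} holds wherever $\mathfrak P_h$ is defined. By (iii), it holds at $Z^{(h)}$. The identity $I_{dn}=\varphi(Z)\varphi(W')-\varphi(ZW'-I)$ at this point, together with (iv), gives
\[
dn\le\sigma+3h+\eta+16w\rho.
\]
Finally, $16w\rho=3\cdot2^{47}\cdot5^{7\ell}$ and $h\le\ell$. Since $5^7<2^{17}$, we obtain $3h+16w\rho\le2^{49}\cdot5^{7\ell}\le2^{17\ell+49}$.
\end{proof}

The theorem has two useful variants. The first asks for only one component of the inverse. The second lets the program use $q$ scalars, such as traces or determinants, whose computation is not charged.

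\begin{corollary}\label{cor:variants}
Let $\Omega$ be a nonempty open set of invertible matrices in $M_n(\F)$.
\begin{enumerate}[(a)]
\item If a program of length $\ell$ and total order $\sigma$ outputs $\re(Z^{-1})$ on $\Omega$, then $\sigma\ge dn-2^{119\ell+49}$.
\item Let $\lambda:\Omega\to\R^q$ be continuously differentiable. Let $(\mathfrak P_c)_{c\in\R^q}$ be any family of programs of length at most $\ell$ and total order at most $\sigma$. If $\mathfrak P_{\lambda(Z)}$ outputs $Z^{-1}$ on the input $Z$ for every $Z\in\Omega$, then $\sigma\ge dn-(q+1)2^{17\ell+49}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) For $2\le a\le d$, differentiate every step of the program along the line $Z+tZu_a$ at $t=0$. The derivatives of the inputs are the components of $Zu_a$, which are operands. By the rules $(XY)'=X'Y+XY'$ and $(X^{-1})'=-X^{-1}X'X^{-1}$, each step needs two more products and no new inversion. The derivative of the output is $-\re(u_aZ^{-1})$, which is the $a$-th component of $Z^{-1}$. We obtain a program for $Z^{-1}$ of length at most $7\ell$ and total order $\sigma$, and Theorem~\ref{thm:main} applies.

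(b) Choose $Z^\circ$ at which the Jacobian of $\lambda$ has its largest rank $q'\le q$, and choose a nonzero minor of order $q'$ there. Near $Z^\circ$, the corresponding $q'$ coordinates of $\lambda$ and the other $dn^2-q'$ real coordinates of $Z$ form a coordinate system. By the constant rank theorem, $\lambda$ depends locally only on the first group. Hence every $Z$ near $Z^\circ$ differs in at most $q$ real coordinates from some $Z'\in\Omega$ with $\lambda(Z')=\lambda(Z^\circ)$.

The fixed program $\mathfrak P_{\lambda(Z^\circ)}$ is defined near $Z^\circ$, and its output $W$ satisfies $Z'W(Z')=I$. Therefore
\[
ZW(Z)-I=(Z-Z')W(Z)+Z'\bigl(W(Z)-W(Z')\bigr).
\]
By Lemma~\ref{lem:program}(b), Theorem~\ref{thm:main} applies with $\eta=dq+8d^25^\ell q\le q\,2^{17\ell+49}$.
\end{proof}

\section{Comparison with existing methods}\label{sec:compare}
Table~\ref{tab:compare} lists methods that reduce inversion in $M_n(\HH)$ to real or complex inversions. As in Section~\ref{sec:model}, a complex inversion of order $s$ contributes $2s$ to the total order.

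\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
method&inversions&total order&multiplications\\
\midrule
real representation \cite{WLZZ18}&one in $M_{4n}(\R)$&$4n$&$O(1)$\\
complex representation \cite{Zhang97}&one in $M_{2n}(\CC)$&$4n$&$O(1)$\\
complex Frobenius \cite{CUY23}&two in $M_n(\CC)$&$4n$&$O(1)$\\
real Frobenius \cite{CUY23}, Turner \cite{Tur09}&four in $M_n(\R)$&$4n$&$O(1)$\\
Proposition~\ref{prop:upper}(b)&one in $M_m(\R)$, four in $M_{n-m}(\R)$&$4n-3m$&$O(1+\log m)$\\
Algorithm~\ref{alg:one}&one in $M_n(\R)$&$n$&$O(\log n)$\\
\bottomrule
\end{tabular}
\medskip
\caption{inversions and multiplications used for a generic matrix in $M_n(\HH)$}\label{tab:compare}
\end{table}

All the earlier methods in the table have total order $4n$. By Theorem~\ref{thm:main}, a program of bounded length can improve on this only by an additive constant. More precisely, let $\sigma(n,\ell)$ be the least total order of a program of length at most $\ell$ that inverts a generic matrix in $M_n(\HH)$. For $\ell\ge c_0$, Proposition~\ref{prop:upper}(b) and Theorem~\ref{thm:main} give
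\[
3\min\bigl\{n,\ 2^{\lfloor(\ell-c_0)/36\rfloor}\bigr\}\ \le\ 4n-\sigma(n,\ell)\ \le\ 2^{17\ell+49}.
\]
For inversions of order at most $n$, the two results yield the following theorem.

\begin{theorem}\label{thm:threshold}
Consider programs as in Section~\ref{sec:model} whose inversions have order at most $n$.
\begin{enumerate}[(a)]
\item For $h\in\{1,2,3\}$ and all $n$,
\[
\frac{\log_2n-100}{17}\ \le\ \mu_h(n)\ \le\ 36\lceil\log_2n\rceil+56.
\]
\item The least number of multiplications in a complex program that inverts a generic matrix in $M_n(\HH)$ with one inversion is $\Theta(\log n)$.
\item The least number of multiplications in a real program that inverts a generic matrix in $M_n(\CC)$ with one inversion is $\Theta(\log n)$.
\end{enumerate}
In each case the least number of multiplications remains $\Theta(\log n)$ if only $\re(Z^{-1})$ is to be computed.
\end{theorem}
\begin{proof}
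All upper bounds follow from Proposition~\ref{prop:upper}(a), since a real program is also a complex program. In (a) the total order is at most $3n$, so Theorem~\ref{thm:main} gives $n\le2^{17\ell+49}$. The number of multiplications is at least $\ell-3$, which yields the stated bound. In (b) the real simulation has total order at most $2n$ and length at most $13\ell$, so $2n\le2^{221\ell+49}$. In (c) we have $d=2$ and total order at most $n$, so $n\le2^{17\ell+49}$. For the last assertion, use Corollary~\ref{cor:variants}(a) in place of Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:formula}
Suppose that a family of programs computes $Z^{-1}$, or just $\re(Z^{-1})$, for generic $Z\in M_n(\HH)$, with $o(\log n)$ multiplications and with inversions of order at most $n$. For all large $n$, it uses at least four inversions if the programs are real, and at least two if they are complex. In particular, these bounds hold for a single formula in $n\times n$ matrices that is valid for every $n$.
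\end{corollary}

The real part of $(P+\overline Q\,\overline P^{-1}Q)^{-1}$ is $\re(Z^{-1})$ by \eqref{eq:qfrob}. The complex case of the last sentence therefore gives the bound on inversions in \cite[Theorem~4.4]{CUY23}.

\section{Discussion}
In the model of Section~\ref{sec:model}, the four real inversions of the quaternion Frobenius algorithm are optimal for large $n$ among all programs with $o(\log n)$ multiplications and inversions of order at most $n$. Constant matrices and transpositions do not change this. The threshold is sharp, and giving up one of the four inversions costs the same order of multiplications as giving up three.

Algorithm~\ref{alg:one} serves to show sharpness. It is not proposed for floating point computation, since Krylov and Hankel matrices are usually badly conditioned. We have not determined the leading constant in \eqref{eq:intro1}, or whether it depends on $h$. It also remains open whether the lower bound survives when Hadamard products or arbitrary linear maps on the entries are admitted. These operations can turn a perturbation of low rank into one of full rank, so Lemma~\ref{lem:program} does not extend to them.

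\end{document}
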